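# Exact minimax risk at the centre of a multivariate elliptic density

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies uniform estimation of a centred Gaussian scale mixture density in fixed dimension $p\ge2$, when the eccentricity matrix is an unknown member of a compact set. The rates of Battey and Linton (2013) exclude the centre unless the mixing variance is bounded below. We show that once the centre is included, the minimax rate depends on $p$ and on the upper tail of the mixing precision $Q$. Over nondegenerate classes with $\mathbb E\exp\{(Q/B)^\gamma\}\le K$, where $B$ and $\gamma$ are known, the minimax risk is asymptotic to a constant times $n^{-1/2}(\log n)^{p(1+1/\gamma)/4}$, and we identify the constant. Such classes accommodate the Student t and symmetric stable laws, and $\gamma=\infty$ corresponds to a lower bound on the variance. A Gaussian sieve with $O(\log^2n)$ components and signed weights attains the constant. If instead $\mathbb EQ^\beta\le K$ with $\beta>p/2$, the minimax rate is $n^{-(2\beta-p)/(4\beta-p)}$. We also give a counterexample to the rate stated by Battey and Linton for tail exponents below one.

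## 1 Introduction

An elliptic density is determined by finitely many parameters and one function of a real variable. It is therefore natural to expect that it can be estimated at a rate free of the dimension. Stute and Werner (1991) and Liebscher (2005) obtained such rates away from the centre of the distribution, and both met difficulties near it.

Battey and Linton (2013), henceforth BL, work with the elliptic laws that have the consistency property of Kano (1994). These are the laws of a normal vector divided by an independent scalar $\sqrt Q$. BL fit a normal mixture on an equally spaced grid of variances, and state the uniform rate $n^{-(1+3\alpha)/(4+8\alpha)}$ on compact sets excluding the origin, where $\alpha$ is a tail exponent for $1/Q$. The remark after their Theorem 1 extends this rate to all of $\mathbb R^p$ when $Q$ is bounded, and otherwise leaves the origin untreated. In their leading examples, the t, Cauchy and stable laws, $Q$ is unbounded.

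We determine how well the density can be estimated when the origin is included. Theorem 1 gives the exact asymptotic minimax risk when $Q$ is bounded or has an exponential moment of some order. The risk is parametric up to a power of $\log n$, but that power is proportional to $p$, so no estimator has a dimension-free rate that is also sharp. Theorem 2 shows that under a polynomial moment condition the usual curse of dimensionality returns in full. The exponent $\alpha$ affects neither rate.

Nearly parametric upper bounds in Hellinger distance are known for normal mixtures and their relatives. See Ghosal and van der Vaart (2001) and, for scales confined to a compact interval, Han, Shetty and Shkrob (2026) and Zhang (2026). The closest lower bounds we know are those of Kim (2014) and Kim and Guntuboyina (2022), who show that the squared $L^2$ risk for normal *location* mixtures has order $(\log n)^{p/2}/n$. Their perturbations are not scale mixtures, and they do not identify constants.

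Exact constants are classical for classes defined by exponential decay of the Fourier transform (Golubev and Levit, 1996; Golubev, Levit and Tsybakov, 1996; Lepski and Levit, 1998). There it is efficient to cut off the spectrum where it falls to the noise level. In our problem that method gives the right order at the origin but the wrong constant, by a factor exponential in $p$ (section 4.2). The characteristic function of a scale mixture can be extrapolated from a strictly smaller ball, and our main task is to find the radius of that ball.

The analytic tools come from approximation theory. The use of Blaschke products for exponential sums is standard (Newman, 1976; Borwein and Erdélyi, 1995), as are infinite-finite range inequalities for such sums (Erdélyi, 2017). Our grid discretises a weighted Green equilibrium measure (Saff and Totik, 1997). Writing such a measure as a superposition of unweighted ones follows Buyarov and Rakhmanov (1999) and Levin and Lubinsky (2001).

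## 2 The model and its properties

Fix $p\ge2$ and put $a=p/2$. Let $\phi_q(y)=(q/2\pi)^ae^{-q|y|^2/2}$. If $Q>0$ has law $G$, write
$$f_G=\int\phi_q\,G(dq),\qquad f_{G,\Omega}(y)=|\Omega|^{-1/2}f_G(\Omega^{-1/2}y).$$
We observe an i.i.d. sample $Y_1,\dots,Y_n$ from $f=f_{G,\Omega}$. As in BL, the centre is known.

**Condition 1.** *$\Omega$ belongs to a given nonempty compact set $\mathcal O$ of positive definite correlation matrices.*

**Condition 2.** *$\sup_{x>0}x^\alpha\Pr(1/Q>x)\le L$, where $0<\alpha,L<\infty$.*

Condition 2 is a uniform version of BL's tail condition. It does not bound $f_G(0)=(2\pi)^{-a}\mathbb EQ^a$, so we add one of the next two conditions.

**Condition 3.** *$\mathbb Ee^{\Phi(Q)}\le K$, where $\Phi(q)=(q/B)^\gamma$, $B>0$, $1<K<\infty$ and $0<\gamma\le\infty$. For $\gamma=\infty$ we set $\Phi=0$ on $(0,B]$ and $\Phi=\infty$ beyond $B$.*

**Condition 4.** *$\mathbb EQ^\beta\le K<\infty$, where $\beta>p/2$.*

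Let $\mathcal G$ be the set of laws satisfying Condition 2 and whichever of Conditions 3 and 4 is in force. A law is *interior* if it satisfies both inequalities strictly. We call $\mathcal G$ *nondegenerate* if it contains an interior law.

**Remark.** For suitable $\alpha$, $K$ and $L$, the t law with $d$ degrees of freedom is interior when $\gamma=1$ and $B>2/d$. The elliptic stable law of index $\varsigma\in(0,2)$ is interior when $\gamma=\varsigma/(2-\varsigma)$ and $B$ is large. The case $\gamma=\infty$ is the setting of BL's remark.

For $D\subset\mathbb R^p$, define the loss and the minimax risk by
$$\ell_D(\hat f,f)=|\Omega|^{1/2}\sup_{y\in D}|\hat f(y)-f(y)|,\qquad R_n(D)=\inf_{\hat f}\sup_{G\in\mathcal G,\,\Omega\in\mathcal O}\mathbb E\,\ell_D(\hat f,f).$$

Write $\mathcal Fg(\xi)=\int e^{i\xi^Ty}g(y)\,dy$. Let $H_T$ be the space of real radial functions in $L^2(\mathbb R^p)$ whose Fourier transforms vanish for $|\xi|>T$. Its reproducing kernel is
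$$k_T(y,z)=(2\pi)^{-p}\int_{|\xi|\le T}J(|\xi||y|)J(|\xi||z|)\,d\xi=T^pk_1(Ty,Tz),$$
where $J(u)$ is the average of $\cos(u\theta_1)$ over unit vectors $\theta$. Let $Z$ be the centred Gaussian process with covariance $k_1$. It is a smooth function of $r=|y|$.

The Bessel bound $|J(u)|+|J'(u)|\le C(1+u)^{-(p-1)/2}$ gives
$$\|k_1(r,\cdot)\|_2+\|\partial_rk_1(r,\cdot)\|_2\le C(1+r)^{-(p-1)/2}.\tag{2.1}$$
Hence $\sup_{[r,r+1]}|Z|\le\int_r^{r+1}(|Z|+|Z'|)$ has sub-Gaussian norm at most $C(1+r)^{-(p-1)/2}$. Taking maxima over dyadic blocks and summing, we obtain
$$\mathbb E\sup_y|Z(y)|<\infty,\qquad \mathbb E\sup_{|y|\ge R}|Z(y)|\le CR^{-(p-1)/2}(\log R)^{1/2}\quad(R\ge2).\tag{2.2}$$

## 3 Estimation via an equilibrium sieve

### 3.1 The grid

Assume Condition 3 and set
$$m_\gamma=\frac2\pi\int_0^{\pi/2}\sin^\gamma\theta\,d\theta .$$
When $\gamma=\infty$, we read $1/\gamma$ as zero and every $(1/\gamma)$th power as one. For large $N$, let $b(x)=B(m_\gamma x)^{1/\gamma}$ and $b=b(N)$. Define the measures
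$$\nu_c(du)=\frac{2c}{\pi^2}\,\frac{1\{0<u<c\}\,du}{u\sqrt{c^2-u^2}},\qquad \rho=\int_0^N\nu_{b(x)}\,dx.$$
Choose precisions $b=t_0>t_1>\dots>t_M$ with $\rho((t_j,b))=j$, stopping at the first $M$ for which $t_M\le e^{-3N}$. Since $\nu_c((t,c))=2\pi^{-2}\operatorname{arccosh}(c/t)$, we have $M=O(N^2)$. For $\gamma=\infty$ the variances are simply $1/t_j=B^{-1}\cosh(\pi^2j/2N)$.

The sieve is the linear space $E=\operatorname{span}\{\phi_{t_0},\dots,\phi_{t_M}\}$. Let $e_0,\dots,e_M$ be an orthonormal basis of $E$ in $L^2(\mathbb R^p)$, and let $\Pi$ be the orthogonal projection onto $E$.

### 3.2 Two-stage estimation

The first stage follows BL. Compute Kendall's coefficients $\hat\tau_{kl}$ from the first $n_1=\lfloor n/\sqrt{\log n}\rfloor$ observations, and let $\hat\Omega$ be a point of $\mathcal O$ nearest to $[\sin(\pi\hat\tau_{kl}/2)]$.

For the second stage, put $n_2=n-n_1$ and $\eta=1/\log n$. Construct $E$ with $N=\frac12\log n+(\log n)^{2/3}$ and with $B/(1-\eta)$ in place of $B$. With $U_i=\hat\Omega^{-1/2}Y_i$, define
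$$\hat h=\sum_{j=0}^M\Big(\frac1{n_2}\sum_{i>n_1}e_j(U_i)\Big)e_j,\qquad \hat f_n(y)=|\hat\Omega|^{-1/2}\hat h(\hat\Omega^{-1/2}y).\tag{3.1}$$
This stage makes one pass through the data and stores $O(\log^2n)$ running averages. The weights of the normal components may be negative.

## 4 Asymptotic properties

The effective spectral radius and the rate are given by
$$T_n^2=\frac{2B}{\pi(1+1/\gamma)}\Big(\frac{m_\gamma}2\Big)^{1/\gamma}(\log n)^{1+1/\gamma},\qquad r_n=\frac{T_n^{p/2}}{\sqrt n}.\tag{4.1}$$

**Theorem 1.** *Let $p\ge2$, let Conditions 1–3 hold, and let $\mathcal G$ be nondegenerate. Let $D$ be either $\{0\}$ or a neighbourhood of the origin, possibly $\mathbb R^p$. Put $c_D=\mathbb E|Z(0)|$ in the first case and $c_D=\mathbb E\sup_y|Z(y)|$ in the second. Then*
$$\lim_{n\to\infty}\frac{R_n(D)}{r_n}=c_D\sup_{G\in\mathcal G}f_G(0)^{1/2}.\tag{4.2}$$
*Moreover, the following statements hold.*

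*(i) For every interior $G_0$, every total variation neighbourhood $\mathcal V$ of $G_0$ and every fixed $\Omega\in\mathcal O$,*
$$\liminf_{n\to\infty}r_n^{-1}\inf_{\hat f}\sup_{G\in\mathcal G\cap\mathcal V}\mathbb E\,\ell_D(\hat f,f)\ge c_Df_{G_0}(0)^{1/2}.$$

*(ii) Uniformly over $\mathcal G\times\mathcal O$, the estimator (3.1) satisfies $\mathbb E\,\ell_D(\hat f_n,f)\le\{c_Df_G(0)^{1/2}+o(1)\}r_n$. So does a modification of it that is always a probability density.*

*(iii) For each $r>0$, the maximal risk of (3.1) on $\{|y|\ge r\}$ is $O\{(T_n\log T_n/n)^{1/2}\}$.*

**Remark.** Explicitly, $\mathbb E|Z(0)|=(2/\pi)^{1/2}\{(4\pi)^a\Gamma(a+1)\}^{-1/2}$. When $Q\le B$, we have $T_n^2=(2B/\pi)\log n$ and the rate is $(\log n)^{p/4}/\sqrt n$. When $\gamma=1$, as for the t laws, $T_n=\pi^{-1}\sqrt B\log n$ and the rate is $(\log n)^{p/2}/\sqrt n$. The order in (iii) is free of $p$, so the growth of the exponent with the dimension comes from the centre alone.

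**Theorem 2.** *Let $p\ge2$, let Conditions 1, 2 and 4 hold, and let $\mathcal G$ be nondegenerate. For $D$ as in Theorem 1,*
$$R_n(D)\asymp n^{-(2\beta-p)/(4\beta-p)}.$$

### 4.1 Equally spaced grids

The estimator of BL puts nonnegative weights on the variances $x_s=(s-\frac12)\epsilon_n$, where $\epsilon_n\asymp n^{-\alpha/(2+4\alpha)}$. This grid imposes a polynomial error however the weights are fitted.

**Proposition 1.** *Let $\Omega=I$, and let $1/Q$ equal $1$ or $2$ with equal probability. Let $\tilde f_n$ be any combination, with nonnegative weights, of centred normal densities with covariances $x_s\tilde\Omega$, where $\tilde\Omega-I=O_p(n^{-1/2})$. Put $y_k=(\sqrt{2k},0,\dots,0)^T$. There is a $c>0$ such that, with probability tending to one,*
$$\max_{1\le k\le5}|\tilde f_n(y_k)-f(y_k)|\ge c\,n^{-\alpha/(1+2\alpha)}.$$

BL's tail condition is only an upper bound, so this law satisfies their assumptions for every $\alpha$. For $\alpha<1$ we have $\alpha/(1+2\alpha)<(1+3\alpha)/(4+8\alpha)$. Theorem 1 of their working paper therefore fails as stated in that range.

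### 4.2 Discussion of results

The rate in Theorem 2 is the pointwise rate of Stone (1980) for a general $p$-variate density of smoothness $2\beta-p$. It is slower than $n^{-1/4}$ whenever $\beta<3p/4$.

To interpret (4.1), take $\Omega=I$ and consider the estimator that inverts the empirical characteristic function over $|\xi|\le R$. Put $N_0=\frac12\log n$ and $q=B\{N_0/(1+\gamma)\}^{1/\gamma}$. An interior law remains in $\mathcal G$ if it is mixed with an atom at $q$ of mass $ce^{-\Phi(q)}$, for small $c$. The bias at the origin is then at least $c'\exp\{-\Phi(q)-R^2/2q\}$. A maximal bias of order $n^{-1/2+o(1)}$ therefore requires
$$R^2\ge(1-o(1))\frac{T_n^2}{\varrho_\gamma},\qquad \varrho_\gamma=\frac2\pi\{(1+\gamma)m_\gamma\}^{1/\gamma}=\frac{\|\sin\theta\|_{L^\gamma(0,\pi/2)}}{\|\theta\|_{L^\gamma(0,\pi/2)}}<1.$$
The variance of this estimator at the origin is asymptotic to $f_G(0)k_1(0,0)R^p/n$, whereas Theorem 1 corresponds to $R=T_n$. Its standard deviation is thus too large by a factor of at least $\varrho_\gamma^{-p/4}$. Here $\varrho_1=8/\pi^2$ and $\varrho_\infty=2/\pi$.

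Our estimator uses $B$ and $\gamma$, but not $\alpha$, $K$ or $L$. We do not address adaptation to $B$ and $\gamma$.

## 5 Proofs

Constants $C,c>0$ may change from line to line. They do not depend on $n$ or $N$, and are locally uniform in $B$. We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and $\|\cdot\|_2$ for that of $L^2(\mathbb R^p)$. Given distinct positive $t_0,\dots,t_M$, put
$$S=2\sum_jt_j,\qquad\Theta(z)=\prod_j\frac{1-t_jz}{1+t_jz},\qquad\Lambda(t)=\prod_j\frac{|t-t_j|}{t+t_j},\qquad\Lambda_j=\prod_{i\ne j}\frac{|t_j-t_i|}{t_j+t_i}.$$

### Proof of Theorem 1

We begin with three lemmas. The first shows that sums of the exponentials $e^{-s/t_j}$ are small beyond $S$, yet can approximate smooth functions on $(0,S)$. Part (b) is Müntz's distance formula.

**Lemma 1.** *Let $t_0,\dots,t_M$ be any distinct positive numbers, and let $\mathcal E=\operatorname{span}\{e^{-s/t_j}\}$.*

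*(a) If $\psi\in\mathcal E$ and $0\le\tau<1/\max_jt_j$, then $\|e^{\tau s}\psi\|\le\Theta(-\tau)\|\psi\|$.*

*(b) $\operatorname{dist}(e^{-s/t},\mathcal E)=(t/2)^{1/2}\Lambda(t)$. Consequently, if $\psi=\sum_jc_je^{-s/t_j}$, then $|c_j|\le(2/t_j)^{1/2}\|\psi\|/\Lambda_j$.*

*(c) If $v\in C_c^\infty(0,S)$, then $\operatorname{dist}(v,\mathcal E)\le\frac23\|v'''\|\sum_jt_j^3$.*

*Proof.* The Laplace transform of $\psi$ is $\Psi(z)=P(z)/\prod_j(1+t_jz)$ with $\deg P\le M$. The function $\Psi^\#(z)=P(-z)/\prod_j(1+t_jz)$ is the transform of some $\psi^\#\in\mathcal E$, and $\|\psi^\#\|=\|\psi\|$ by Plancherel's theorem. We have $\Psi(z)=\Theta(z)\Psi^\#(-z)$, and $|\Theta(z)|\le\Theta(-\tau)$ on the line $\operatorname{Re}z=-\tau$. Plancherel's theorem on that line gives $\|e^{\tau s}\psi\|\le\Theta(-\tau)\|e^{-\tau s}\psi^\#\|$, which proves (a).

A function is orthogonal to $\mathcal E$ exactly when its Laplace transform vanishes at every $1/t_j$. By the Paley–Wiener theorem, the unit vectors $g\perp\mathcal E$ are therefore those with transform $\Theta F$, where $F$ is the transform of an arbitrary unit vector $g_1$. Maximising $|\Theta(1/t)F(1/t)|$ gives the distance in (b). Applying it with $t_j$ omitted from the list gives the coefficient bound.

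For (c), note that $\Theta(i\omega)=\exp\{-2i\sum_j\arctan(t_j\omega)\}$, so
$$|\Theta(i\omega)-e^{-iS\omega}|\le\tfrac23|\omega|^3\sum_jt_j^3.$$
Extend $g_1$ by zero to the negative axis. The shift $g_1(\cdot-S)$ vanishes on $(0,S)$, so $\langle v,g\rangle=\langle v,g-g_1(\cdot-S)\rangle$. Plancherel's theorem and the Cauchy–Schwarz inequality complete the proof. □

From now on the $t_j$ are those of section 3.1.

**Lemma 2.** *For large $N$:*

*(a) $S=2Nb/\{\pi(1+1/\gamma)\}+O(b)$;*

*(b) $\Lambda(t)\le\exp\{\Phi(t)-N+C\sqrt N\}$ for $t\ge e^{-2N}$;*

*(c) $\Lambda_j\ge\exp\{\Phi(t_j)-N\}$ for every $j$.*

*Proof.* Each cell $(t_{j+1},t_j)$ has $\rho$-mass one, so $\sum_jt_j$ is within $2b$ of $\int_{t_M}^bu\,\rho(du)$. Also $\int u\,\nu_c(du)=c/\pi$ and $\int_0^xu\,\nu_c(du)\le x/\pi$. This gives (a).

Let $\kappa(t,u)=\log|(t+u)/(t-u)|$ and $V_c(t)=\int\kappa(t,u)\,\nu_c(du)$. The function $V_c$ is continuous, with $V_c(0+)=2\pi^{-2}\int_0^\infty\kappa(1,u)\,du/u=1$ and
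$$V_c'(t)=\frac{4c}{\pi^2}\,\mathrm{p.v.}\!\int_0^{\pi/2}\frac{d\theta}{c^2\sin^2\theta-t^2}=\begin{cases}0,&t<c,\\ -2c/(\pi t\sqrt{t^2-c^2}),&t>c.\end{cases}$$
Thus $V_c(t)=1-\frac2\pi\arccos\min(1,c/t)$. For $\gamma<\infty$, substitution and integration by parts give
$$\frac2\pi\int_0^\infty\arccos\min\{1,b(x)/t\}\,dx=\frac2{\pi m_\gamma}\int_0^t\frac{(c/B)^\gamma\,dc}{\sqrt{t^2-c^2}}=\Phi(t).$$
If $t\le b$, the first integrand vanishes for $x>N$. Hence
$$V(t):=\int\kappa(t,u)\,\rho(du)\ge N-\Phi(t),\quad\text{with equality for }0<t\le b.\tag{5.1}$$
For $\gamma=\infty$, (5.1) is immediate.

The function $\kappa(t,\cdot)$ is nonnegative, increases up to $t$ and decreases thereafter. Pair each $t_i$, $i\ne j$, with the adjacent cell on the side facing $t_j$. This gives $\sum_{i\ne j}\kappa(t_j,t_i)\le V(t_j)$, which is (c).

For (b), we may assume that $t$ is not a grid point. Pair each cell not containing $t$ with its endpoint nearer to $t$. This shows that $\sum_j\kappa(t,t_j)$ is at least $V(t)$ minus the contributions to $V(t)$ from $(0,t_M)$ and from the cell, if any, containing $t$.

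The first contribution is $O(Ne^{-N})$, because $\kappa(t,u)\le3u/t$ for $u\le t/2$. For the second, use the variable $x=\log(c/u)$. In it, $\nu_c$ has density at most $C(1+x^{-1/2})$, and $\kappa$ is a translate of $\log\coth(|x|/2)\in L^2\cap L^6$. Hölder's inequality gives $\int\kappa^2d\nu_c\le C$, so $\int\kappa^2d\rho\le CN$. By the Cauchy–Schwarz inequality, a cell of unit mass contributes at most $C\sqrt N$. □

**Lemma 3.** *Let $T_+^2=2(S+b\sqrt N)$, with $N$ large.*

*(a) Suppose $\Phi(t)\le2N$ and $g\in E+\mathbb R\phi_t$. The $L^1$ and $L^2$ norms of $\mathcal Fg$ on $\{|\xi|>T_+\}$ are at most $N^Ce^{-N^{1/6}}\|g\|_2$. In particular, $\|g\|_\infty\le CT_+^a\|g\|_2$.*

*(b) For every $t>0$, $\|\phi_t-\Pi\phi_t\|_\infty\le\exp\{\Phi(t)-N+C\sqrt N\}$.*

*Proof.* Put $s=|\xi|^2/2$, so that $\mathcal F\phi_t=e^{-s/t}$. Then $\mathcal Fg=\psi(s)$ is an exponential sum, and $\|g\|_2^2$ is a fixed multiple of $\int_0^\infty\psi^2s^{a-1}ds$.

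The assumption on $t$ gives $t\le Cb$. Apply Lemma 1(a) with $t$ adjoined to the grid and $\tau=N^{-1/3}/b$. Since $S\asymp Nb$, the logarithm of the factor there is at most $\tau(S+2t)+C\tau^3b^2S\le\tau S+C$. Therefore
$$\int_{s_0}^\infty e^{2\tau(s-S)}\psi^2\,ds\le C\int_{s_0}^\infty\psi^2\,ds\qquad(s_0=0,1).\tag{5.2}$$
The case $s_0=1$ holds because $\psi(1+\cdot)$ has the same exponents as $\psi$.

As $a\ge1$, the right side of (5.2) with $s_0=1$ is at most $C\|g\|_2^2$. On $\{|\xi|>T_+\}$ we have $\tau(s-S)>N^{1/6}$, and both $S$ and $1/\tau$ are at most $N^C$. The $L^2$ bound follows, and the $L^1$ bound follows by the Cauchy–Schwarz inequality. Fourier inversion then gives the bound on $\|g\|_\infty$.

For (b), first let $\Phi(t)\le2N$. Let $\psi$ be the error of best $L^2(0,\infty)$ approximation to $e^{-s/t}$ from $\mathcal E$. Since $s^{a-1}\le N^C(1+e^{2\tau(s-S)})$, Lemma 1(b) and (5.2) give $\|\phi_t-\Pi\phi_t\|_2\le N^Ct^{1/2}\Lambda(t)$. By part (a), a bound of the same form holds in the uniform norm. Now use Lemma 2(b) if $t\ge e^{-2N}$, and $\Lambda\le1$ otherwise.

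If $2N<\Phi(t)<\infty$, part (a) applied to $\Pi\phi_t$ gives
$$\|\phi_t\|_\infty+\|\Pi\phi_t\|_\infty\le N^Ct^a\le N^Ce^{\Phi(t)/2}\le N^Ce^{\Phi(t)-N}.$$
If $\Phi(t)=\infty$, there is nothing to prove. □

**The upper bound.** Put $\Sigma=\hat\Omega^{-1/2}\Omega\hat\Omega^{-1/2}$ and $\varepsilon=\|\Sigma-I\|_{\rm op}$. The identity $\Omega_{kl}=\sin(\pi\tau_{kl}/2)$ (Lindskog et al., 2003) and the inequality of Hoeffding (1963) for bounded U-statistics give
$$\Pr(\varepsilon>x)\le Ce^{-cn_1x^2}.\tag{5.3}$$
Lemma 3(a) gives $\sum_je_j(y)^2\le CT_+^p$ for every $y$. The loss is thus at most $N^C$, and the event $\{\varepsilon>\eta\}$ contributes $o(1/n)$ to the risk.

Condition on the first subsample, write $\mathbb E'$ for conditional expectation, and suppose $\varepsilon\le\eta$. The $U_i$ have density $h=f_{G,\Sigma}$. In the three cases of (ii) and (iii), the transformed set $\hat\Omega^{-1/2}D$ lies in $D'=\{0\}$, $\mathbb R^p$ or $\{|y|\ge r'\}$, with $r'>0$ fixed. The conditional risk is at most $|\Sigma|^{1/2}(I_1+I_2)$, where
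$$I_1=\|\Pi h-h\|_\infty,\qquad I_2=\mathbb E'\sup_{D'}|\hat h-\Pi h|.$$

**Control over $I_1$.** Let $\sigma=\operatorname{tr}\Sigma/p$, $h_\sigma=f_{G,\sigma I}$ and $\mu(\xi)=\int e^{-|\xi|^2/8q}G(dq)$. The $L^1$ and $L^2$ norms of $\mu$ are bounded over $\mathcal G$. Expand $\exp(-\xi^T\Sigma\xi/2q)$ about $\Sigma=\sigma I$. The linear term averages to zero on every centred sphere, because $\Sigma-\sigma I$ has trace zero. Writing $\mathcal A$ for spherical averaging, we obtain
$$|\mathcal Fh-\mathcal Fh_\sigma|\le C\varepsilon\mu,\qquad|\mathcal A\mathcal Fh-\mathcal Fh_\sigma|\le C\varepsilon^2\mu.\tag{5.4}$$

The precision $Q/\sigma$ satisfies Condition 3 with $B/(1-\eta)$ in place of $B$. Integrating Lemma 3(b) gives $\|\Pi h_\sigma-h_\sigma\|_\infty\le Ke^{-N+C\sqrt N}=o(n^{-1/2})$. Since $\Pi=\Pi\mathcal A$, Lemma 3(a) and (5.4) yield
$$I_1\le CT_+^a\varepsilon^2+o(n^{-1/2})+C\varepsilon.$$
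By (5.3), this contributes $O(n^{-1/2}(\log n)^{1/4})$ to the risk, which is negligible in both (ii) and (iii).

**Control over $I_2$.** On $\mathbb R^{M+1}$ define the seminorm $|x|_*=\sup_{D'}|\sum_jx_je_j|$, which is at most $N^C|x|$. Then $\sqrt{n_2}\,I_2=\mathbb E'|\zeta|_*$, where $\zeta$ is the centred and normalised sum of the vectors $(e_j(U_i))_j$. These vectors have length at most $N^C$. Their covariance is at most $h(0)I$, because $h\le h(0)$.

Convolve $|\cdot|_*$ with the normal law of covariance $n^{-1/3}I$. This changes it by at most $N^Cn^{-1/6}$ and makes its third derivatives at most $N^Cn^{1/3}$. Replacing the summands one at a time by normal vectors with the same covariance, as in Lindeberg's method, costs a further $N^Cn^{-1/6}$. Increasing a normal covariance can only increase the mean of a seminorm. So, with $W$ standard normal,
$$\sqrt{n_2}\,I_2\le h(0)^{1/2}\,\mathbb E|W|_*+o(1).$$

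Let $P$ be the orthogonal projection onto $H_{T_+}$. By Lemma 3(a), replacing each $e_j$ by $Pe_j$ changes $\mathbb E|W|_*$ by $o(1)$. Now $Pe_j(y)=\langle e_j,k_{T_+}(y,\cdot)\rangle$. By Bessel's inequality, the covariance of $\sum_jW_jPe_j$ is therefore dominated, as a quadratic form, by $k_{T_+}$. The latter is the covariance of $T_+^aZ(T_+\cdot)$. Comparing on finite sets and passing to the limit gives
$$\sqrt{n_2}\,I_2\le h(0)^{1/2}T_+^a\,\mathbb E\sup_{T_+D'}|Z|+o(1).$$
Here $h(0)=(1+o(1))f_G(0)$, $n_2\sim n$, and $T_+\sim T_n$ by Lemma 2(a). This proves the bound in (ii) for (3.1). With (2.2), it also proves (iii).

**Correction to a density.** Clip $\hat f_n$ to $[0,F]$, where $F$ bounds all densities in the model, and call the result $\bar f$. Clipping does not increase the error at any point. Let $\delta\ge0$ be the least number with $\int(\bar f-\delta)_+\le1$. Take $(\bar f-\delta)_+$ and spread any missing mass uniformly over a ball of volume $n$. The error increases by at most $\delta+1/n$.

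By Conditions 1–3, every density in the model is at least some $c_0>0$ on the unit ball. Fix $r$ with $r^p\le\min(1/2,c_0/2F)$. Let $d_1$ and $d_2$ be the uniform errors of $\bar f$ on $\mathbb R^p$ and on $\{|y|\ge r\}$. With $x=2r^pd_1\le c_0$, we have
$$\int(\bar f-d_2-x)_+\le1+\operatorname{vol}\{|y|\le1\}\,\{r^pd_1-(1-r^p)x\}\le1.$$
Thus $\delta\le d_2+2r^pd_1$. We have shown that $\mathbb Ed_1=O(r_n)$, and (iii) gives $\mathbb Ed_2=o(r_n)$. Since $r$ is arbitrarily small, $\mathbb E\delta=o(r_n)$ uniformly. This completes (ii).

**The lower bound.** After a linear change of variables we may take $\Omega=I$. Fix $l\in(0,B/2)$ and $\lambda\in(0,1/2)$. Construct the grid with $N=\lambda\log n$ and with $B-l$ in place of $B$, and denote the corresponding function $\Phi$ by $\Phi_l$. Since $(t+l)/B\le\max\{t/(B-l),1\}$,
$$\Phi(t+l)\le\Phi_l(t)+1.\tag{5.5}$$
Put $T^2=2S$. By Lemma 2(a), $T^2/T_n^2\to(1-l/B)(2\lambda)^{1+1/\gamma}$.

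*Step 1: approximating band-limited functions.* Choose an orthonormal basis $\chi_1,\chi_2,\dots$ of $H_1$ with $\mathcal F\chi_i(\xi)=v_i(|\xi|^2)$ and $v_i\in C_c^\infty(0,1)$. This is possible because such functions are dense in $H_1$. Fix $d$, and for $i\le d$ put $u_i=T^a\chi_i(T\cdot)$. Its Fourier transform is $T^{-a}v_i(s/S)$.

Let $\psi_i$ be the $L^2(0,\infty)$ projection of this transform onto $\mathcal E$, and define $g_i\in E$ by $\mathcal Fg_i=\psi_i$. Then $\|\psi_i\|\le CT^{-a}S^{1/2}\le C$. Lemma 1(c) gives
$$\|\psi_i-T^{-a}v_i(\cdot/S)\|\le Cb^2S\cdot T^{-a}S^{-5/2}\le CT^{-a}S^{1/2}N^{-2}.$$
The frequencies with $s\le2S$ therefore contribute $O(N^{-2})$ to $\|g_i-u_i\|_2$. For $s>2S$, the transform of $u_i$ vanishes and Lemma 3(a) applies to $g_i$. It follows that
$$\|g_i-u_i\|_2\to0,\qquad T^{-a}\|g_i-u_i\|_\infty\to0.\tag{5.6}$$

*Step 2: a submodel of scale mixtures.* Let $w(y)=e^{-l|y|^2/2}$, so that $w\phi_t=\{t/(t+l)\}^a\phi_{t+l}$. The factor $\{t/(t+l)\}^a$ is at most $(t/l)^{1/2}$. Lemmas 1(b) and 2(c) therefore give
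$$wg_i=\sum_jc_{ij}\phi_{t_j+l},\qquad|c_{ij}|\le Cn^\lambda e^{-\Phi_l(t_j)}.\tag{5.7}$$
Put $h_i=wg_i-(\int wg_i)\phi_l$, which integrates to zero. We have $\int wg_i\to0$, by (5.6) and $\|u_i\|_1=O(T^{-a})$.

Let $\omega_j=n^{-(1-2\lambda)/4}e^{-\Phi_l(t_j)}$. For a small fixed $\omega>0$ and for $\theta\in\mathbb R^d$, define
$$f_n=\Big(1-\omega-\sum_j\omega_j\Big)f_{G_0}+\omega\phi_l+\sum_j\omega_j\phi_{t_j+l},\qquad f_{n,\theta}=f_n+n^{-1/2}\sum_{i\le d}\theta_ih_i.$$
By (5.7), $\max_{i,j}n^{-1/2}|c_{ij}|/\omega_j\to0$. Hence, for each fixed $\theta$ and large $n$, $f_{n,\theta}$ is a scale mixture with a probability mixing law.

The added atoms have total mass at most $2\omega$ and variances at most $1/l$. They raise the left side of Condition 2 by at most $2\omega l^{-\alpha}$. By (5.5) and $M=O(N^2)$, they raise the left side of Condition 3 by at most $e\omega+o(1)$. Since $G_0$ is interior, the mixing law lies in $\mathcal G\cap\mathcal V$ when $\omega$ is small and $n$ is large.

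*Step 3: the limit experiment.* The densities $f_n$ converge uniformly to $f_*=(1-\omega)f_{G_0}+\omega\phi_l$. The functions $w^2/f_n$ are uniformly bounded, and $\int\phi_l^2/f_n\le1/\omega$. By (5.6), rescaling and dominated convergence,
$$\int\frac{h_ih_k}{f_n}=\int\chi_i(y)\chi_k(y)\frac{w(y/T)^2}{f_n(y/T)}\,dy+o(1)\longrightarrow\frac{1\{i=k\}}{f_*(0)}.$$
The scores $h_i/f_n$ are centred, and by Step 2 they are uniformly $o(\sqrt n)$. A second order expansion of the log likelihood and Lindeberg's theorem show that the experiments $(f_{n,\theta}^{\otimes n})$ are locally asymptotically normal, with information $I/f_*(0)$.

We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that local asymptotic normality holds with nonsingular information $\mathcal I$, and that a vector parameter satisfies $a_n\{\vartheta_n(\theta)-\vartheta_n(0)\}\to A\theta$. Then, for any estimators $\hat\vartheta_n$,
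$$\sup_{\mathcal S\text{ finite}}\liminf_n\max_{\theta\in\mathcal S}\mathbb E_\theta\,a_n|\hat\vartheta_n-\vartheta_n(\theta)|_\infty\ge\mathbb E|A\mathcal I^{-1/2}W|_\infty,$$
where $W$ is standard normal.

Fix points $z_1,\dots,z_m$, using only the origin if $D=\{0\}$. For large $n$, all $z_k/T$ lie in $D$. Take $\vartheta_n(\theta)=(f_{n,\theta}(z_k/T))_k$ and $a_n=\sqrt n\,T^{-a}$. By (5.6), the limit holds with $A_{ki}=\chi_i(z_k)$. The lower limit in (i) is thus at least
$$\{(1-l/B)(2\lambda)^{1+1/\gamma}\}^{p/4}f_*(0)^{1/2}\,\mathbb E\max_{k\le m}\Big|\sum_{i\le d}W_i\chi_i(z_k)\Big|.$$
Let $d\to\infty$, using $\sum_i\chi_i(y)\chi_i(z)=k_1(y,z)$. If $D$ is a neighbourhood of the origin, let the $z_k$ then exhaust a countable dense subset of $\mathbb R^p$. The expectation tends to $c_D$. Finally let $\omega\downarrow0$, then $l\downarrow0$ and $\lambda\uparrow1/2$. This proves (i).

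If $G\in\mathcal G$ and $G_0$ is interior, then $(1-x)G+xG_0$ is interior for $0<x\le1$. So the supremum of $f_G(0)$ over interior laws equals its supremum over $\mathcal G$, and (4.2) follows from (i) and (ii). □

### Proof of Theorem 2

**The lower bound.** Take $\Omega=I$ as before. Let $G_0$ be interior, let $q=n^{1/(2\beta-a)}$, and let $x=cq^{-\beta}$. For small $c$ and large $n$, the density $f_1=(1-x)f_{G_0}+x\phi_q$ belongs to the model. Since $f_{G_0}$ dominates a multiple of a fixed normal density,
$$\chi^2(f_1,f_{G_0})\le x^2\int\phi_q^2/f_{G_0}\le Cx^2q^a\le C/n.$$
Also $f_1(0)-f_{G_0}(0)\asymp q^{a-\beta}=n^{-(2\beta-p)/(4\beta-p)}$. Le Cam's two-point bound gives the claim.

**The upper bound.** Keep the first stage of section 3.2, and replace $\hat h$ by $n_2^{-1}\sum_{i>n_1}k_T(\cdot,U_i)$ with $T=n^{1/(4\beta-p)}$. Since $T^p\le n$, the loss is $O(n)$. By (5.3), we may again condition on the first subsample and assume $\varepsilon\le\eta$.

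The Fourier transform of $\mathbb E'\hat h$ is $1\{|\xi|\le T\}\mathcal A\mathcal Fh$. Under Condition 4, $|\mathcal Fh|\le\mu\le\min(1,C|\xi|^{-2\beta})$, and (5.4) still holds. The uniform bias is therefore at most $C\varepsilon+CT^{p-2\beta}$.

Let $X(r)$ be the value of $\sqrt{n_2}\,T^{-a}(\hat h-\mathbb E'\hat h)$ at radius $r/T$. By (2.1), the function $T^{-a}k_T(r/T,\cdot)$ and its $r$-derivative have $L^2$ norms at most $C(1+r)^{-(p-1)/2}$. Both lie in $H_T$, so their uniform norms are at most $CT^a(1+r)^{-(p-1)/2}$. As $h$ is bounded, the fourth moment formula for independent sums gives
$$\mathbb E'\{X(r)^4+X'(r)^4\}\le C(1+T^p/n)(1+r)^{-2(p-1)}.$$
The right side is integrable, and $\sup_rX^4\le C\int_0^\infty(X^4+X'^4)$. Hence $\mathbb E'\sup_r|X|\le C$. The risk is $O(n_1^{-1/2}+T^{p-2\beta}+T^an^{-1/2})$, which has the stated order. □

### Proof of Proposition 1

If $1$ is within $\epsilon_n/6$ of the grid, then $2$ is within $\epsilon_n/3$ of an integer multiple of $\epsilon_n$. So some $v\in\{1,2\}$ is at distance at least $\epsilon_n/6$ from the grid. Let $v'$ be the other value.

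Put $\zeta=e^{-1/v}$, $\zeta'=e^{-1/v'}$ and $z_s=\exp\{-(\tilde\Omega^{-1})_{11}/x_s\}$. Since $n^{-1/2}=o(\epsilon_n)$, we have $\min_s|z_s-\zeta|\ge c\epsilon_n$ with probability tending to one. Moreover,
$$f(y_k)=A\zeta^k+A'\zeta'^k,\qquad\tilde f_n(y_k)=\sum_sa_sz_s^k,$$
where $a_s\ge0$, $A=\frac12(2\pi v)^{-a}$ and $A'=\frac12(2\pi v')^{-a}$.

Let $\Delta$ be the maximal error at the five points. The polynomials $P_1(z)=z(z-\zeta')^2$ and $P_2(z)=P_1(z)(z-\zeta)^2$ are combinations of $z,\dots,z^5$ with bounded coefficients. Both are nonnegative for $z>0$, and $P_2$ vanishes at $\zeta$ and $\zeta'$. Therefore
$$C\Delta\ge\sum_sa_sP_2(z_s)\ge c^2\epsilon_n^2\sum_sa_sP_1(z_s)\ge c^2\epsilon_n^2\{AP_1(\zeta)-C\Delta\}.$$
It follows that $\Delta\ge c'\epsilon_n^2\asymp n^{-\alpha/(1+2\alpha)}$. □
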